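# A short proof of double robustness for while-alive estimators in individually-randomized and cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The exposure-weighted while-alive rate divides the mean number of recurrent events by the restricted mean survival time. Fang, Zhao and Li (2026) estimated it through augmented Nelson–Aalen equations and showed that each component is consistent when either the censoring model or the relevant outcome models are correct. We give a simpler proof of this theorem, for the same estimator. The error of each augmented process is the integral of an outcome residual against a conditionally independent weight, so a single factorization gives both halves of double robustness. The estimated survival curve then cancels against the augmented risk set, which reduces both components to sample averages. Martingale theory, the Duhamel identity and the continuity theorem for product integrals are not needed. The argument covers cluster randomization with informative cluster size, and the cancellation also yields asymptotic normality.

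**Keywords:** cluster-randomized trial; double robustness; product-limit estimator; recurrent events; terminal event.

## 1 Introduction

In trials of chronic disease, a participant may be hospitalized or injured many times before death ends the sequence. Event counts alone can then mislead, because longer survival leaves more time for events. The exposure-weighted while-alive rate corrects for this by dividing the expected count by the expected time alive (Mao, 2023). Fang, Zhao and Li (2026), hereafter FZL, proposed an estimator of this rate under covariate-dependent censoring. Their main result is its componentwise double robustness, stated as their Theorem 1 for individually-randomized trials (IRTs) and their Theorem 3 for cluster-randomized trials (CRTs).

Double robustness is well understood for estimators that are averages of augmented inverse probability weighted terms. The usual proof separates a full data term from a censoring martingale integral, using an identity of Robins and Rotnitzky (1992); see Tsiatis (2006, Chapter 10), Bai et al. (2013) and Ozenne et al. (2020). Luo and Xu (2022) augmented counting and at-risk processes in this way, Baer et al. (2025) treated recurrent events stopped by death, and Fang, Wang, et al. (2026) applied the argument to CRTs. Our first lemma is a variant of that decomposition. It places randomization and censoring in one weight process and uses only conditional independence.

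The estimator of FZL is not an average, since it passes two ratios of averages through a product integral. Several simpler product-limit estimators are known to collapse to weighted averages. Satten and Datta (2001) showed this for the Kaplan–Meier estimator, Strawderman and Baer (2024) derived it from a Volterra equation, and Mao (2026) proved an exact augmented version for the Aalen–Johansen estimator by cancelling the risk set. These identities do not cover the covariate-specific fits of FZL. We use an approximate form of the same cancellation, controlled by the classical Gronwall iteration familiar from product integration (Gill & Johansen, 1990). As a result, the consistency proof never identifies the limit of either Nelson–Aalen estimator. Table 1 compares the two arguments.

**Table 1.** Steps in the two proofs of double robustness.

| Step | FZL | This article |
|---|---|---|
| Expressing the estimands through marginal hazards | Nelson–Aalen representation | Not needed |
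| Means of the augmented processes | Inverse-censoring lemma, martingale and Duhamel calibration, then cases | One factorization (Lemma A1) |
| Replacing fitted models by their limits | Stated without proof | Proved (Lemma A2) |
| Passing to the final estimators | Limits of the local ratios, then continuity of the product integral | One inequality (Lemma A3) |

Section 2 states the results for IRTs, Section 3 extends them to CRTs, and Section 4 discusses their scope. Appendices A1 and A2 contain the whole proof of double robustness in IRTs. The later appendices treat asymptotic normality, clusters and censoring atoms.

## 2 The while-alive estimator in individually-randomized trials

### 2.1 Notation and estimands

Fix a horizon $\tau$ and an arm $a\in\{0,1\}$. A participant has baseline covariates $Z$, assignment $A$, potential death time $D^a>0$ and potential censoring time $C^a>0$. Let $Y^a(t)=\mathbb I(D^a\ge t)$ and $N^{D,a}(t)=\mathbb I(D^a\le t)$. Let $N^{R,a}=\sum_k w_kN_k^a$ be the recurrent event count with fixed weights $w_k\ge0$, starting at zero and stopped at death. With $S(t)=P(D^a>t)$, the estimands are

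$$
\mu_a(\tau)=E\{N^{R,a}(\tau)\},\qquad \nu_a(\tau)=\int_0^\tau S(t)\,dt,\qquad \psi_a=\frac{\mu_a(\tau)}{\nu_a(\tau)},\qquad \Delta=\psi_1-\psi_0 .
$$

Throughout, $h\in\{D,R\}$. The nuisance functions for arm $a$ are

$$
K(t)=P(C^a>t\mid Z),\qquad H(t)=P(D^a>t\mid Z),\qquad q^h(t)=E\{N^{h,a}(t)\mid Z\}.
$$

The functions $K$ and $H$ and their estimates are used only on $[0,\tau)$, and conditions on them refer to that interval. We write $\|f\|$ for the supremum norm in time, $\|f\|_v$ for $\|f\|$ plus the total variation, and $\mathbb P_n$ for the average over participants $i=1,\dots,n$.

### 2.2 Doubly robust estimation

The identifying assumptions are those of FZL.

**Assumption 1 (Consistency).** On $\{A=a\}$, the death time $D$, the censoring time $C$ and the recurrent event history equal their potential versions under $a$.

**Assumption 2 (Randomization).** Given $Z$, the assignment is independent of all potential outcomes and censoring times, and $P(A=a\mid Z)=\pi_a\in(0,1)$ is known.

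**Assumption 3 (Covariate-dependent censoring).** Given $Z$, the time $C^a$ is independent of $(D^a,N^{R,a})$, and $K$ is bounded away from zero.

The observed processes are $Y(t)=\mathbb I(C\ge t)Y^A(t)$ and $dN^h(t)=\mathbb I(C\ge t)\,dN^{h,A}(t)$. For $t<\tau$, the censoring count and its risk indicator are $N^C(t)=\mathbb I(C\le t,\,C<D)$ and $Y^\dagger(t)=\mathbb I(C\ge t,\,D>t)$.

Working models supply survival functions $\widehat K,\widehat H$ starting at one and nondecreasing functions $\widehat q^D,\widehat q^R$ starting at zero, all right-continuous. FZL use Cox and proportional rates models with Breslow baselines. Put $\xi=\mathbb I(A=a)/\pi_a$ and $\widehat\Lambda^C=-\log\widehat K$. For $0<t\le\tau$, the augmented risk indicator and augmented counts of participant $i$ are defined by

$$
\begin{aligned}
\widehat U_i(t)&=1-\int_{(0,t)}\frac{dN_i^C(u)-Y_i^\dagger(u)\,d\widehat\Lambda_i^C(u)}{\widehat K_i(u-)\widehat H_i(u-)},\\
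\widehat B_i(t)&=\frac{\xi_iY_i(t)}{\widehat K_i(t-)}+\{1-\xi_i\widehat U_i(t)\}\widehat H_i(t-),\\
\widehat G_i^h(t)&=\int_{(0,t]}\left[\frac{\xi_i\,dN_i^h(s)}{\widehat K_i(s-)}+\{1-\xi_i\widehat U_i(s)\}\,d\widehat q_i^h(s)\right].
\end{aligned}\tag{1}
$$

Let $\widehat B=\mathbb P_n\widehat B_i$, $\widehat G^h=\mathbb P_n\widehat G_i^h$ and $d\widehat\Lambda^h=d\widehat G^h/\widehat B$. The estimators of FZL are

$$
\widehat S(t)=\prod_{0<u\le t}\{1-d\widehat\Lambda^D(u)\},\qquad
\widehat\nu_a=\int_0^\tau\widehat S(t-)\,dt,\qquad
\widehat\mu_a=\int_{(0,\tau]}\widehat S(t-)\,d\widehat\Lambda^R(t),\tag{2}
$$

together with $\widehat\psi_a=\widehat\mu_a/\widehat\nu_a$ and $\widehat\Delta=\widehat\psi_1-\widehat\psi_0$.

**Assumption 4 (Regularity).**

1. Participants are independent and identically distributed, $\mu_a(\tau)<\infty$, and $S(\tau-)>0$.
2. There are fixed functions $K^\star,H^\star,q^{D\star},q^{R\star}$ of $(t,Z)$, with the same shape constraints as the fits, such that $\mathbb P_ne_i\to_p0$. Here $e_i$ is the sum of the supremum distances between participant $i$'s four fitted functions and these limits.
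3. For some constant $L$, we have $K^\star,H^\star\ge1/L$ and $q^{h\star}\le L$. With probability tending to one, all fitted functions satisfy the same bounds.
4. The functions $K$ and $K^\star$ are continuous in $t$.

Parts 1–3 follow from the sampling, positivity, variation, moment and convergence conditions in Appendix A3 of FZL. In particular, their positivity condition on the limiting risk set is $S(\tau-)>0$ in every case covered by the theorem, by Lemma A1. Part 4 is implicit in their use of $-\log K$ as the censoring cumulative hazard, and the Breslow limit inherits continuity from $K$. It cannot be dropped, because the theorem is false for (1) without it (Appendix A5). Death and recurrent event times may have atoms.

Write $\mathcal C_a$ for the condition $K^\star=K$. Write $\mathcal O_a^D$ for $(H^\star,q^{D\star})=(H,q^D)$, and $\mathcal O_a^R$ for $q^{R\star}=q^R$.

**Theorem 1 (Componentwise double robustness; FZL, Theorem 1).** *Let Assumptions 1–4 hold.*

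1. *Under $\mathcal C_a$ or $\mathcal O_a^D$, $\widehat\nu_a\to_p\nu_a(\tau)$.*
2. *Under $\mathcal C_a$ or $\mathcal O_a^D\cap\mathcal O_a^R$, $\widehat\mu_a\to_p\mu_a(\tau)$ and $\widehat\psi_a\to_p\psi_a$.*
3. *If each arm satisfies one of the two conditions in part 2, then $\widehat\Delta\to_p\Delta$.*

The idea of the proof is that everyone is either at risk or already dead. Augmentation preserves means, so $\widehat B(t)+\widehat G^D(t-)$ is close to one. If it were exactly one, the product in (2) would telescope to $\widehat S(t-)=\widehat B(t)$. The estimators would then be the averages $\int_0^\tau\widehat B\,dt$ and $\widehat G^R(\tau)$. Appendix A2 shows that approximate balance is enough.

### 2.3 Asymptotic properties

The same cancellation gives the limit distribution, although Theorem 1 does not depend on this subsection. Let $\eta$ collect the coefficients and baseline cumulative functions of the working models of FZL. Each working cumulative hazard or rate has the form $\exp\{\theta^{\mathsf T}\mathbf h(Z)\}\Lambda_0(t)$. The working $K$ and $H$ are negative exponentials of cumulative hazards, and $dq^h$ is $H(t-)$ times the death hazard or weighted rate increment. We make their asymptotic linearity condition precise as follows.

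**Assumption 5 (Asymptotic linearity).** The covariate functions $\mathbf h$ are bounded and $E\{N^{R,a}(\tau)^2\}<\infty$. Moreover, $\|\widehat\eta-\eta^\star-\mathbb P_n\phi_{\eta,i}\|=o_p(n^{-1/2})$ for a right-continuous, mean-zero influence function with $E\|\phi_{\eta,i}\|_v^2<\infty$.

Let $d\Lambda^h(t)=E\{dN^{h,a}(t)\}/S(t-)$. With (1) evaluated at $\eta$, define

$$
Q_i^h(t;\eta)=G_i^h(t;\eta)-\int_{(0,t]}B_i(u;\eta)\,d\Lambda^h(u),\qquad
\zeta_i^h=Q_i^h(\cdot\,;\eta^\star)+\Gamma^h\phi_{\eta,i},
$$

where $\Gamma^h$ is the expected derivative of $Q_i^h$ at $\eta^\star$. For $u<\tau$, put $m_\nu(u)=\{\nu_a(\tau)-\nu_a(u)\}/S(u)$ and $m_\mu(u)=\{\mu_a(\tau)-\mu_a(u)\}/S(u)$.

**Theorem 2 (Asymptotic normality; FZL, Theorem 2).** *Let Assumptions 1–5 hold, with $\mathcal C_a$ or $\mathcal O_a^D\cap\mathcal O_a^R$ in each arm. Then $\widehat\nu_a$ and $\widehat\mu_a$ are asymptotically linear with influence functions*

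$$
\phi_{\nu,a}=-\int_{(0,\tau)}m_\nu\,d\zeta^D,\qquad
\phi_{\mu,a}=\zeta^R(\tau)-\int_{(0,\tau)}m_\mu\,d\zeta^D .
$$

*The influence functions of $\widehat\psi_a$ and $\widehat\Delta$ are $\phi_{\psi,a}=(\phi_{\mu,a}-\psi_a\phi_{\nu,a})/\nu_a(\tau)$ and $\phi_\Delta=\phi_{\psi,1}-\phi_{\psi,0}$. In particular, $n^{1/2}(\widehat\Delta-\Delta)\to_d\mathrm N(0,E\phi_\Delta^2)$.*

The proof is in Appendix A3.

## 3 Extension to cluster-randomized trials

### 3.1 Notation and estimands

Now let $i=1,\dots,M$ index independent and identically distributed clusters, with members $j=1,\dots,n_i$. Let $\mathcal V_i$ be all baseline information in cluster $i$, including $n_i$. Take $\omega_i=1$ for the cluster-average target and $\omega_i=n_i$ for the individual-average target, with $E\omega_i<\infty$. For any member-level quantity $f_{ij}$, write

$$
\langle f\rangle_i=\frac{\omega_i}{n_i\,E\omega_i}\sum_{j=1}^{n_i}f_{ij}.
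$$

The estimands are those of Section 2.1, with $\mu_a(t)=E\langle N^{R,a}(t)\rangle$ and $S(t)=E\langle\mathbb I(D^a>t)\rangle$. The true nuisance functions now condition on $\mathcal V_i$.

### 3.2 Doubly robust estimation and asymptotic properties

**Assumption 6 (Cluster design).** Consistency holds for every member. Given $\mathcal V_i$, the assignment $A_i$ is independent of the cluster's potential outcomes and censoring times, with known probabilities $\pi_i^a$ bounded away from zero. Given $\mathcal V_i$, the potential censoring times under $a$ are independent of the potential event histories under $a$, and their survival functions are bounded away from zero.

Apply (1) to each member with $\xi_i=\mathbb I(A_i=a)/\pi_i^a$, and replace $\mathbb P_nf$ by $\mathbb P_M\langle f\rangle$. The constant $E\omega_i$ cancels from $d\widehat G^h/\widehat B$, so (2) gives exactly the CRT estimators of FZL.

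**Theorem 3 (Cluster randomization; FZL, Theorems 3 and 4).** *Let Assumptions 4 and 6 hold, with clusters as the sampling units and $\mathbb P_M\langle e\rangle$ in place of $\mathbb P_ne_i$. Then the conclusions of Theorem 1 hold for either target. If also $E\langle1+N^{R,a}(\tau)\rangle^2<\infty$ and Assumption 5 holds at the cluster level, then so do the conclusions of Theorem 2, with $M$ in place of $n$.*

Dependence within clusters is unrestricted, and cluster size may be informative. The proof is in Appendix A4.

## 4 Discussion

The proof separates two properties of the estimator. Robustness comes from the conditional independence of a weight and a residual, and it holds for each participant before any ratio is formed. The Nelson–Aalen construction inherits this robustness because its numerator and denominator describe the same population. Theorem 1 therefore needs only a first moment and no convergence rate, and it applies to any working models satisfying Assumption 4. The differentiability conditions of FZL are not assumed anywhere. We have not revisited their results on variance estimation or efficiency.

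## Supplementary Appendix

We write $U^\star,B^\star,G^{h\star}$ for the participant-level processes in (1) evaluated at the limiting nuisance functions. We put $F=1+N^{R,a}(\tau)$, and $c$ denotes a constant that may change from line to line.

### A1 Observed data identities

**Lemma A1 (Factorization).** *Under $\mathcal C_a$ or $\mathcal O_a^D$, for $0<t\le\tau$,*

$$
E\{B^\star(t)\mid Z\}=H(t-),\qquad E\{G^{D\star}(t)\mid Z\}=q^D(t).
$$

*Under $\mathcal C_a$ or $\mathcal O_a^D\cap\mathcal O_a^R$, also $E\{G^{R\star}(t)\mid Z\}=q^R(t)$.*

*Proof.* For $0\le u<\tau$, define

$$
W(u)=\frac{\xi\,\mathbb I(C^a>u)}{K^\star(u)},\qquad J(u)=\frac{\mathbb I(D^a>u)}{H^\star(u)}.
$$

Set $W(0-)=1$, so that randomization is a jump of size $\xi-1$ at time zero. For $u>0$, the product rule gives

$$
dW(u)=-\frac{\xi}{K^\star(u)}\bigl\{d\,\mathbb I(C^a\le u)-\mathbb I(C^a\ge u)\,d\Lambda^{C\star}(u)\bigr\}.\tag{S1}
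$$

On $\{A=a\}$, multiplying the braces by $\mathbb I(D^a>u)$ gives $dN^C-Y^\dagger d\Lambda^{C\star}$. The left limits in $U^\star$ may be dropped, because $K^\star$ is continuous and $C^a$ almost surely avoids the countably many jumps of $H^\star$. Since $J(0)=1$, it follows that

$$
\xi U^\star(t)=1+\int_{[0,t)}J\,dW,\qquad W(t-)=1+\int_{[0,t)}dW .
$$

The inverse-weighted terms in $B^\star$ and $dG^{h\star}$ are $W(t-)Y^a(t)$ and $W(t-)\,dN^{h,a}(t)$. Substituting into (1), and changing the order of integration in the second line, gives

$$
\begin{aligned}
B^\star(t)-Y^a(t)&=\int_{[0,t)}\bigl[Y^a(t)-J(u)H^\star(t-)\bigr]\,dW(u),\\
G^{h\star}(t)-N^{h,a}(t)&=\int_{[0,t)}\bigl[N^{h,a}(t)-N^{h,a}(u)-J(u)\{q^{h\star}(t)-q^{h\star}(u)\}\bigr]\,dW(u).
\end{aligned}
$$

Let $r(u)$ denote either bracket. Given $Z$, the residual $r$ depends only on $(D^a,N^{R,a})$ and the weight $W$ only on $(A,C^a)$. These are conditionally independent by Assumptions 2 and 3. Since $\|r\|\le cF$ and $\|W\|_v\le c$, Fubini's theorem gives

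$$
E\left\{\int_{[0,t)}r\,dW\Bigm|Z\right\}=\int_{[0,t)}E\{r(u)\mid Z\}\;dE\{W(u)\mid Z\}.
$$

Under $\mathcal C_a$, $E(W\mid Z)\equiv1$, so the integrator vanishes. Under the stated outcome conditions, $E(J\mid Z)\equiv1$ and hence $E(r\mid Z)\equiv0$, so the integrand vanishes. ∎

### A2 Proof of double robustness in IRTs

The next lemma is a law of large numbers that does not require any model to be correct.

**Lemma A2 (Averages).** *The distances $\|\widehat B-EB^\star\|$ and $\|\widehat G^h-EG^{h\star}\|$ are $o_p(1)$. The norms $\|\widehat B\|_v$ and $\|\widehat G^h\|_v$ are $O_p(1)$.*

*Proof.* For integrals over any interval, the triangle inequality and integration by parts give

$$
\left|\int f_1\,dg_1-\int f_2\,dg_2\right|\le\|f_1-f_2\|\,\|g_1\|_v+2\|f_2\|_v\,\|g_1-g_2\|.\tag{S2}
$$

Work on the event in part 3 of Assumption 4. Each of $1/\widehat K_i$, $1/\widehat H_i$, $\widehat H_i$, $\widehat\Lambda_i^C$ and $\widehat q_i^h$ is monotone, bounded by $c$, and within $ce_i$ of its limit. Products and indefinite integrals preserve bounds on $\|\cdot\|_v$, and by (S2) they preserve closeness of order $e_i$. The only unbounded input to (1) is $\xi_iN_i^R$, which enters linearly. Thus, for $X=B,G^D,G^R$,

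$$
\|\widehat X_i\|_v+\|X_i^\star\|_v\le cF_i,\qquad\|\widehat X_i-X_i^\star\|\le cF_ie_i .\tag{S3}
$$

The variation bounds follow. For every $m$, we have $\mathbb P_n(F_ie_i)\le m\,\mathbb P_ne_i+c\,\mathbb P_n\{F_i\mathbb I(F_i>m)\}$. Letting $n\to\infty$ and then $m\to\infty$ shows that $\mathbb P_n(F_ie_i)\to_p0$.

Finally, $X_i^\star$ is a difference of monotone processes with integrable suprema, so $\|\mathbb P_nX_i^\star-EX^\star\|\to0$ by the Glivenko–Cantelli argument. For each monotone part, choose a finite grid on whose open cells the mean varies little, apply the law of large numbers to the values and one-sided limits at the grid points, and use monotonicity in between. ∎

The last lemma is deterministic.

**Lemma A3 (Cancellation).** *Suppose that $\inf_t\widehat B(t)>0$, and let $v$ be the total variation of $\widehat\Lambda^D$. Put*

$$
x(t)=\widehat S(t-)-\widehat B(t),\qquad \beta(t)=1-\widehat G^D(t-)-\widehat B(t).
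$$

*Then $\|x\|\le e^{v}\|\beta\|$.*

*Proof.* By its definition, the product in (2) satisfies $\widehat S(t-)=1-\int_{(0,t)}\widehat S(u-)\,d\widehat\Lambda^D(u)$. Since $\widehat B\,d\widehat\Lambda^D=d\widehat G^D$, this reads

$$
x(t)=\beta(t)-\int_{(0,t)}x\,d\widehat\Lambda^D .
$$

Iterate this equation. The $k$-fold integral of $|d\widehat\Lambda^D|$ over $u_1<\dots<u_k$ is at most $v^k/k!$, and $x$ is bounded. Hence $\|x\|\le\|\beta\|\sum_{k\ge0}v^k/k!$. ∎

*Proof of Theorem 1.* Under $\mathcal C_a$ or $\mathcal O_a^D$, Lemmas A1 and A2 give, uniformly in $t$,

$$
\widehat B(t)\to_pS(t-),\qquad\widehat G^D(t)\to_p1-S(t).
$$

Hence $\|\beta\|\to_p0$ and $\inf_t\widehat B(t)\to_pS(\tau-)>0$. Both $\widehat\Lambda^D$ and $\widehat\Lambda^R$ therefore have total variation $O_p(1)$, and Lemma A3 gives $\|x\|\to_p0$. Substituting $\widehat S(t-)=\widehat B(t)+x(t)$ into (2),

$$
\widehat\nu_a=\int_0^\tau\widehat B\,dt+\int_0^\tau x\,dt,\qquad
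\widehat\mu_a=\widehat G^R(\tau)+\int_{(0,\tau]}x\,d\widehat\Lambda^R ,
$$

and both terms containing $x$ are $o_p(1)$. The first identity proves part 1. Under the conditions of part 2, Lemmas A1 and A2 also give $\widehat G^R(\tau)\to_p\mu_a(\tau)$, so $\widehat\mu_a$ is consistent. Since $\nu_a(\tau)\ge\tau S(\tau-)>0$, the claims for $\widehat\psi_a$ and $\widehat\Delta$ follow. ∎

### A3 Asymptotic expansion in IRTs

We use the central limit theorem for monotone processes (van der Vaart & Wellner, 1996, Example 2.11.16). It states that centered, normalized sums of independent and identically distributed right-continuous nondecreasing processes on a compact interval, with square-integrable endpoint values, converge weakly in the supremum norm to a tight limit.

Let $g_n$ be right-continuous and of bounded variation. Suppose $g_n=\mathbb P_nX_i+o_p(n^{-1/2})$ uniformly, where the $X_i$ are independent copies of a right-continuous process with mean zero and $E\|X_i\|_v^2<\infty$. Apply the theorem to the monotone parts of $X_i$, and cover the compact sets given by tightness with finitely many small balls. This gives the following property.

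> **(T)** For each $\varepsilon>0$ there is a finite set of right-continuous functions of bounded variation such that, for all large $n$, $n^{1/2}g_n$ lies within supremum distance $\varepsilon$ of that set with probability at least $1-\varepsilon$.

*Proof of Theorem 2.* We first show that $\widehat Q^h=\mathbb P_nQ_i^h(\cdot\,;\widehat\eta)$ satisfies

$$
\|\widehat Q^h-\mathbb P_n\zeta_i^h\|=o_p(n^{-1/2}).\tag{S4}
$$

The map $\eta\mapsto Q_i^h$ is built from exponentials, products, left limits and indefinite integrals, all of which are smooth on the Banach algebra with norm $\|\cdot\|_v$. Write $\dot Q_i^h$ for its derivative at $\eta^\star$, so that $\|\dot Q_i^hg\|_v\le cF_i\|g\|_v$. On sets bounded in $\|\cdot\|_v$, Taylor's theorem and the argument for (S3) give, respectively,

$$
\|Q_i^h(\eta^\star+g)-Q_i^h(\eta^\star)-\dot Q_i^hg\|\le cF_i\|g\|_v^2,\qquad
\|Q_i^h(\eta_1)-Q_i^h(\eta_2)\|\le cF_i\|\eta_1-\eta_2\|.
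$$

The second bound implies $\|\dot Q_i^hg\|\le cF_i\|g\|$. It applies to $\widehat\eta$ with probability tending to one, because the fitted baselines are monotone and converge.

The sequence $g_n=\widehat\eta-\eta^\star$ has property (T), and any fixed function of bounded variation eventually has $\|\cdot\|_v\le n^{1/6}$. We can therefore choose $g_n'$ with $\|g_n'\|_v\le n^{-1/3}$ and $\|g_n-g_n'\|=o_p(n^{-1/2})$. Passing through $\eta^\star+g_n'$ gives

$$
\|Q_i^h(\widehat\eta)-Q_i^h(\eta^\star)-\dot Q_i^hg_n\|\le cF_i\bigl(\|g_n-g_n'\|+n^{-2/3}\bigr),
$$

and the average of the right side is $o_p(n^{-1/2})$. For each fixed $g$, the Glivenko–Cantelli argument gives $\|(\mathbb P_n\dot Q_i^h-\Gamma^h)g\|\to0$. These operators have norm $O_p(1)$ for $\|\cdot\|$, so (T) yields $\|(\mathbb P_n\dot Q_i^h-\Gamma^h)g_n\|=o_p(n^{-1/2})$. Assumption 5 now proves (S4). Lemma A1 and $E\phi_{\eta,i}=0$ give $E\zeta_i^h=0$, and $E\|\zeta_i^h\|_v^2<\infty$. Thus $\widehat Q^h$ also has property (T).

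Next put $\kappa(t)=\widehat S(t-)/\widehat B(t)$, so that $\kappa\,d\widehat Q^h=\widehat S(t-)(d\widehat\Lambda^h-d\Lambda^h)$. The product rule gives $d(\widehat S/S)=-(\kappa/S)\,d\widehat Q^D$ on $(0,\tau)$. Inserting this into (2) and changing the order of integration gives the exact identities

$$
\begin{aligned}
\widehat\nu_a-\nu_a(\tau)&=-\int_{(0,\tau)}\kappa\,m_\nu\,d\widehat Q^D,\\
\widehat\mu_a-\mu_a(\tau)&=\int_{(0,\tau]}\kappa\,d\widehat Q^R-\int_{(0,\tau)}\kappa\,m_\mu\,d\widehat Q^D .
\end{aligned}\tag{S5}
$$

By Appendix A2, $\|\kappa-1\|=o_p(1)$. Also $\|\kappa\|_v=O_p(1)$, since $\widehat S$ and $1/\widehat B$ have variation $O_p(1)$. Let $f_n$ be $\kappa-1$ multiplied by $1$, $m_\nu$ or $m_\mu$. For any $g$ in the finite set of (T), integration by parts gives

$$
\left|n^{1/2}\int f_n\,d\widehat Q^h\right|\le\|f_n\|\,\|g\|_v+2\|f_n\|_v\,\|n^{1/2}\widehat Q^h-g\|.
$$

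Choose the nearest $g$, and let $n\to\infty$ and then $\varepsilon\to0$. The left side is then seen to be $o_p(1)$, so $\kappa$ may be replaced by one in (S5). Now (S4) and (S2) give $\phi_{\nu,a}$ and $\phi_{\mu,a}$. The ordinary delta method and central limit theorem give the remaining claims. ∎

### A4 Proofs for CRTs

*Proof of Theorem 3.* Given $\mathcal V_i$, the pair $(A_i,C_{ij}^a)$ is independent of $(D_{ij}^a,N_{ij}^{R,a})$, and $E\{W_{ij}(u)\mid\mathcal V_i\}=K_{ij}(u)/K_{ij}^\star(u)$. Lemma A1 therefore holds for each member, with $\mathcal V_i$ in place of $Z$. Since $\omega_i$ and $n_i$ are functions of $\mathcal V_i$, the respective model conditions give

$$
E\langle B^\star(t)\rangle=S(t-),\qquad E\langle G^{D\star}(t)\rangle=1-S(t),\qquad E\langle G^{R\star}(t)\rangle=\mu_a(t).
$$

The bounds (S3), and those on $Q_i^h$ in Appendix A3, hold member by member. They are preserved by the positive linear operation $\langle\cdot\rangle_i$, whose values are independent and identically distributed across clusters. Lemma A3 and (S5) are deterministic. Appendices A2 and A3 thus apply with $\mathbb P_M\langle\cdot\rangle$ and $E\langle\cdot\rangle$ in place of participant-level averages and means. ∎

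### A5 Censoring distributions with atoms

We first show that part 4 of Assumption 4 cannot be dropped for the estimator (1). Let $\tau=2$ and $Z\sim\mathrm{Bernoulli}(1/2)$. Suppose that no deaths occur by time $\tau$ and that events follow a Poisson process of rate $1+Z$. The outcome working models are then correct, and $\mu_a(2)=3$. Let $C^a=1$ with probability $Z/2$, and let $C^a>2$ otherwise.

A censoring model that omits $Z$ has a limiting hazard jump of $1/4$ at time one. Put $k=1/K^\star(1)$, which equals $e^{1/4}$, or $4/3$ if a product limit is used. For $t>1$,

$$
E\{B^\star(t)\mid Z\}=b(Z):=k(1-Z/2)+Z/2-1/4,\qquad E\{dG^{R\star}(t)\mid Z\}=b(Z)(1+Z)\,dt .
$$

For $t\le1$ the same formulas hold with $b=1$. Since $\widehat S=1$, Lemma A2 (which does not use continuity) and (S2) give

$$
\widehat\mu_a\to_p\frac32+\frac{b(0)+2b(1)}{b(0)+b(1)}=\frac{17}{6}+\frac1{6k}<3 .
$$

A small change removes the restriction. In $\widehat U$, take $d\widehat\Lambda^C(u)=-d\widehat K(u)/\widehat K(u-)$ and use the denominator $\widehat K(u)\widehat H(u)$, as Baer et al. (2025) do. Then (S1) holds at jumps of $K^\star$ as well, and the proof of Lemma A1 has no left limits to drop. The bounds on $\widehat\Lambda^C$ needed in Lemma A2 follow from (S2). For this modified estimator, Theorem 1 and its cluster version hold by the same proof without part 4 of Assumption 4.
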